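# Fairness Spectra of Constant-Rate Store Buffers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Almost-sure termination under weak memory reduces to reachability if one assumes *probabilistic memory fairness*: almost surely, all store buffers are simultaneously empty infinitely often. We ask when this assumption holds on the simplest randomized TSO or PSO machine, in which every process executes instructions at rate $\rho$ and every (unbounded) buffer flushes at rate $1$. The *spectrum* of a finite-state program is the set of speeds $\rho$ at which it is fair.

We determine all spectra. They are $(0,1)$, $(0,1]$, and the $\Pi^0_2$ (effective $G_\delta$) sets that contain $(0,1+\delta)$ for some $\delta>0$. Each set of the last kind is realized by a program with two processes and two locations that terminates almost surely at exactly those speeds. For instance, one such program terminates almost surely at every speed except $\pi$. For fixed rational $\rho$, fairness and almost-sure termination are decidable if $\rho\le1$ and $\Pi^0_2$-complete if $\rho>1$.

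## 1 Introduction

A processor with store buffers does not wait for its writes to reach memory. They queue up and are flushed later, at moments the program does not control. To verify safety, it is enough to know which orders of flushes are possible. To verify liveness, one must also know that the memory keeps up with the program.

Abdulla, Atig, Godbole, Krishna and Vahanwala [1] express this requirement through *plain* configurations, which on a store-buffer machine are those with no pending write. A Markov chain on configurations is *probabilistically memory fair* if it almost surely visits plain configurations infinitely often. Under this assumption, almost-sure termination does not depend on the values of the positive transition probabilities, and it reduces to reachability.

The assumption concerns the program and the probabilities together, and [1] leaves the choice of probabilities open. This paper asks when the assumption is true.

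### 1.1 Constant Rates

We study the most direct choice: each enabled instruction has weight $\rho$, and each enabled flush has weight $1$. We call $\rho$ the *speed*. At speed $1$, the machine chooses uniformly among its enabled transitions.

```
while (true)  ||  while (true)  ||  while (true)
  x = 1;      ||    y = 1;      ||    z = 1;
```
*Fig. 1. Three writers. Each loop iteration is one instruction.*

At speed $1$, the buffer lengths in Fig. 1 perform a reflected random walk in three dimensions. As Pólya's theorem suggests, the program is not fair, but it becomes fair if one process is removed.

Here fairness holds up to a critical speed and fails beyond it. One might expect every program to behave in this way, with a critical speed determined by how often it writes. However, what a program writes depends on what it reads, and what it reads depends on the speed. We show that this feedback allows a finite-state program to measure $\rho$ to unlimited precision, and to stay unfair or not according to the result.

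### 1.2 Our Contributions

All three results concern finite-state programs on the constant-rate machine with unbounded buffers, under Total Store Order (TSO) or Partial Store Order (PSO).

**Characterization.** We determine exactly which sets occur as the set of fair speeds of a program (Thm. 1).

**Realization.** Every $\Pi^0_2$ set containing some interval $(0,1+\delta)$ is both the set of fair speeds and the set of almost surely terminating speeds of a two-process program (Thm. 3). Examples are:

- $(0,2)\cup(3,\infty)$, so that at speed $5$, doubling the flush rate destroys fairness;
- all speeds except $\pi$;
- all speeds that are irrational or less than $2$.

**Verification.** For fixed rational speed, fairness and almost-sure termination are decidable up to and including speed $1$, and $\Pi^0_2$-complete above it (Cor. 1).

**Structure of the Paper.** Sec. 2 defines the machine and states the characterization. Sec. 3 proves that its conditions are necessary, and Sec. 4 gives the construction. Sec. 5 draws the consequences for verification. Secs. 6 and 7 discuss related work and open questions.

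## 2 Modeling

### 2.1 Programs and Store Buffers

A program has finitely many processes, locations and data values. A process has finitely many local states, each carrying one of the following instructions.

- A *write* of a value to a location. It has a unique successor state.
- A *read* of a location. The successor depends on the value read.
- An atomic *read-modify-write* (RMW). The successor and the value written depend on the value read. Full fences and atomic exchanges are special cases.
- A *branch*. The successor is drawn from a distribution with rational probabilities.
- *Halt*.

Registers and deterministic control flow may be folded into the local states, and then take no steps of their own. A program *terminates* when all its processes have halted.

We use the usual store-buffer presentation of the memory models, without speculation. Under TSO, each process has one FIFO buffer. Under PSO, it has one for each location. A write enters the appropriate buffer, and a *flush* moves the oldest write of a buffer to memory. A read returns the process's latest buffered write to that location if there is one, and the value in memory otherwise. An RMW acts directly on memory, and is enabled only when all buffers of its process are empty.

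A configuration is *plain* if all buffers are empty. The initial configuration is plain. Reachability between plain configurations, and hence control state reachability, is decidable under both models [5, 6].

### 2.2 Speeds and Spectra

**Definition 1 (Constant-Rate Machine).** At speed $\rho>0$, each process has a Poisson clock of rate $\rho$ and each buffer has a Poisson clock of rate $1$. The clocks are independent. At a tick of its clock, a process executes one instruction and a buffer flushes one write, if possible.

The sequence of ticks gives a discrete Markov chain, which up to idle steps is the weighted chain of Sec. 1.1. Reachability in this chain does not depend on $\rho$.

**Definition 2 (Fairness Spectrum).** A program is *fair at* $\rho$ if, at speed $\rho$, it is almost surely in a plain configuration at arbitrarily late times. Its *spectrum* is the set of speeds at which it is fair.

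**Definition 3 ($\Pi^0_2$ Sets).** A set $S\subseteq(0,\infty)$ is $\Pi^0_2$ if some Turing machine enumerates a set $E$ of pairs $(i,I)$, where $i\ge1$ and $I\subseteq(0,\infty)$ is an open interval with rational endpoints, such that
$$S=\bigcap_{i\ge1}\ \bigcup_{(i,I)\in E} I .$$

**Theorem 1 (Characterization).** *Under TSO, and also under PSO, a set $S\subseteq(0,\infty)$ is the spectrum of a program if and only if one of the following holds:*

1. *$S=(0,1)$;*
2. *$S=(0,1]$;*
3. *$S$ is $\Pi^0_2$ and contains $(0,1+\delta)$ for some $\delta>0$.*

The proof is assembled in Sec. 5. Throughout, we use the fact that the clocks start afresh at every stopping time. We also use the following standard property of Markov chains.

**(Rec)** Let $F$ be a finite set of configurations, from each of which a set $T$ is reachable. Almost every run that visits $F$ at arbitrarily late times also visits $T$ at arbitrarily late times.

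## 3 Constraints on the Spectrum

**Lemma 1.** *The spectrum of a program is $\Pi^0_2$, and so is the set of speeds at which it terminates almost surely. Enumerators for both sets can be computed from the program.*

*Proof.* By the Markov property, a program is fair at $\rho$ if and only if, from every reachable configuration $\gamma$, a plain configuration is reached with probability $1$. Let $u_{\gamma,n}(\rho)$ be the probability of reaching one within $n$ ticks. This is a computable rational function of $\rho$, with rational coefficients and no positive pole. The spectrum is
$$\bigcap_{\gamma,\,k\geq 1}\ \bigcup_n\ \{\rho: u_{\gamma,n}(\rho)>1-1/k\}.$$
We can enumerate the reachable configurations, and also the rational intervals contained in each of the displayed open sets. For termination, take $\gamma$ to be the initial configuration and change the target. ∎

At low speeds, the only obstacle to fairness is the one in Fig. 1.

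**Definition 4 (Flood Number).** A local state *floods* a buffer if it and all its iterated successors carry writes that enter this buffer. The *flood number* $f$ of a program is the largest number of processes that are in flooding states in a single reachable configuration.

The flood number can be computed with control state reachability queries.

**Theorem 2 (Low Speeds).** *Let each process have at most $M$ local states, where $M\ge2$.*

1. *If $f\ge3$, the spectrum is $(0,1)$.*
2. *If $f\in\{1,2\}$, the spectrum is $(0,1]$.*
3. *If $f=0$, the spectrum contains $(0,M/(M-1))$.*

*Proof.* Let $\beta$ be a buffer of process $p$. Let $N_p(s,t)$ and $D_\beta(s,t)$ count the ticks of their clocks in $(s,t]$. For $a\in(0,1]$, put
$$Q^a_\beta(t)=\sup_{0\le s\le t}\bigl(aN_p(s,t)-D_\beta(s,t)\bigr).$$
This quantity rises by $a$ at each tick of $p$, and falls by $1$ at each tick of $\beta$, truncated at $0$. Any finite family of these quantities is a countable Markov chain. Those belonging to different processes are independent.

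The length $|\beta|$ is given by the same formula, with $aN_p(s,t)$ replaced by the number of writes entering $\beta$ in $(s,t]$. Hence $|\beta|\le Q^1_\beta$.

Suppose that $M$ consecutive ticks of $p$ all put writes into $\beta$. Then a local state repeats, and since writes have unique successors, $p$ floods $\beta$. So, with $\kappa=1-1/M$,
$$|\beta|\le 1+Q^\kappa_\beta\quad\text{on runs where $p$ never floods.}\tag{1}$$

Let $\mathcal B$ be a set of buffers of $p$. By time reversal,
$$\Pr\bigl[Q^a_\beta(t)=0\text{ for all }\beta\in\mathcal B\bigr]=\Pr\bigl[aN_p(0,s)\le D_\beta(0,s)\text{ for all }s\le t,\ \beta\in\mathcal B\bigr].$$
If $a\rho<1$, the right side is bounded below by a positive constant. Indeed, by the law of large numbers the differences $aN_p-D_\beta$ are almost surely bounded above, and an initial burst of flush ticks has positive probability. If $a=\rho=1$ and $|\mathcal B|=1$, the right side is the probability that a simple random walk stays nonpositive, which is $\Theta(t^{-1/2})$.

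A family of these chains vanishes at arbitrarily late times with probability $1$ if $\int_0^\infty\Pr[\text{it vanishes at }t]\,dt$ diverges, and with probability $0$ otherwise. Moreover, by (Rec), fairness follows if almost surely there are arbitrarily late times at which all buffers have length at most $1$. We now distinguish five cases.

- *$\rho<1$.* The family of all $Q^1_\beta$ vanishes at arbitrarily late times, so the program is fair.
- *$f=0$ and $\rho<1/\kappa$.* The same holds for the family of all $Q^\kappa_\beta$, and (1) gives fairness.
- *$f\le2$ and $\rho=1$.* Choose at most two processes and one buffer of each. Take $Q^1_\beta$ for the chosen buffers, and $Q^\kappa_\beta$ for all buffers of the other processes. This family vanishes at time $t$ with probability $\Omega(1/t)$. So almost surely, for every such choice, it vanishes at arbitrarily late times. Flooding is permanent, so on any run at most two processes ever flood. Their other buffers are eventually empty forever. Together with (1), this gives fairness.
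- *$f\ge1$ and $\rho>1$.* With positive probability, some buffer becomes flooded. Its length then dominates a fresh copy of $Q^1_\beta$, which tends to infinity. The program is not fair.
- *$f\ge3$ and $\rho=1$.* With positive probability, buffers of three processes become flooded. Their lengths then dominate three independent copies of $Q^1_\beta$. Since $t^{-3/2}$ is integrable at infinity, the program is not fair. ∎

## 4 Realizing a Spectrum

**Theorem 3 (Realization).** *Let $S$ be a $\Pi^0_2$ set containing $(0,1+\delta)$, where $\delta>0$ is rational. From $\delta$ and an enumerator for $S$, one can compute a program with two processes, two locations and no branch instructions that has the following properties under both TSO and PSO.*

1. *Termination is reachable from every reachable configuration.*
2. *At each $\rho\in S$, the program is fair and terminates almost surely.*
3. *At each $\rho\notin S$, it is not fair and runs forever with positive probability.*

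The program circulates a tape through one store buffer. Each tape cell is a block of writes, and the reader may miss a block entirely. If the writer is faster than the memory, blocks tend to lengthen on every circuit, so with positive probability no cell is ever lost. The program uses the tape to run increasingly precise statistical tests on $\rho$, and it stops when it sees evidence that $\rho\in S$.

There are two difficulties. First, the tape must grow, but a finite control cannot count out a long new block. We grow new cells from a *bud*, whose loss is harmless while it matures. Second, for $\rho\in S$ the program must stop almost surely even if the tape is corrupted infinitely often. We arrange that each undetected loss costs more cells than a completed test gains.

### 4.1 The Program

Choose an even $m$ such that $\theta=m/(m+1)$ satisfies $\theta(1+\delta)>1$. Location $y$ holds a symbol, initially `blank`. Location $x$ holds a symbol and a bit, initially $(\mathtt{blank},0)$. The first process, $p$, is shown in Fig. 2.

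```
loop {
  a = y;  if (a == stop) halt;                    // one instruction
  x = (a,1); x = (a,0); ... x = (a,1); x = (a,0); // m writes
}
```
*Fig. 2. Process $p$. Every flush flips the bit of $x$ in memory.*

The second process, $q$, uses four operations.

- **Send** a symbol: store it in $y$ by an atomic exchange.
- **Receive**: read $x$ until its symbol differs from the last symbol received (initially `blank`).
- **Toss**: read $x$ twice in succession, and return the exclusive or of the two bits.
- **Stop**: send `stop` and halt.

Only the buffer carrying the writes of $p$ to $x$ is ever used, so TSO and PSO agree and $q$ never blocks. Three clocks matter: those of $p$, of $q$, and of this buffer. If $q$ stops, then almost surely $p$ halts and the buffer drains.

**Rounds.** The symbols other than `blank` and `stop` are *buds* and *cells*. Process $q$ works in rounds $0,1,2,\dots$. We write $W_r$ for the word it sends in round $r$. Every symbol of $W_r$ carries the *phase* $r\bmod 2$. A cell also carries a *mark* bit, finite *contents*, and a *tag* bit that alternates between consecutive cells sent.

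In round $0$, process $q$ sends a marked cell and tosses, and repeats this until a toss returns $0$. From then on it alternates between receiving a symbol and responding to it. A symbol of phase $r\bmod2$ received during round $r$ *opens* round $r+1$, and counts as received in that new round.

A finite control, the *tape computation*, declares each new round to be *ordinary* or a *promotion*, and may raise an *alarm*. The response to a symbol $s$ consists of the following steps, in order.

- **(R1)** If $s$ opens round $r+1$ with $r\ge1$, stop in each of these cases:
  - (a) the number of cells received in round $r$ and the number of cells in $W_{r-1}$ differ in parity;
  - (b) no toss in round $r$ returned $1$;
  - (c) the alarm has been raised.
- **(R2)** If $s$ opens a round, send a bud. If that round is a promotion, then also send a fresh unmarked cell.
- **(R3)** If $s$ is a cell, toss, and send one cell with the same mark. The tape computation chooses its contents.

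A response takes at most five instructions. A bud is the first symbol of its word, so by Lemma 2 below a received bud always opens a round. Thus every response sends something. The last symbol sent in response to $s$ is the *heir* of $s$. In particular, the heir of a bud is the next bud in an ordinary round, and the fresh cell in a promotion.

**The test.** Put $\varphi(\rho)=1/(2+\rho)$ and $\ell_n=\lceil\log_2(n+1)\rceil$. On input $(n,k,h)$, the test runs the enumerator of $S$ for $\ell_n$ steps. It is *positive* if, for every $i\in\{1,\dots,k\}$, some pair $(i,I)$ enumerated so far satisfies
$$\bigl[\,h/n-1/\ell_n,\ h/n+1/\ell_n\,\bigr]\subseteq\varphi(I).$$
For $k,h\le n$ this needs $O(\log n)$ work space. Hence a deterministic Turing machine performs the test on $n$ cells in time polynomial in $n$. We pad its running time to at least $n(n+1)$.

**Stages.** A *stage* begins with round $1$, or with the round after a promotion, and extends through the next promotion. Its *size* is the number of cells in the word sent just before it.

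The first round of a stage resets the tape computation. It overwrites the contents of each cell with that cell's mark and toss, flags the first cell as the tape boundary, and places the head there. The following rounds simulate the test on $(n,k,h)$, where $n$, $k$ and $h$ count the cells, the marks, and the tosses that returned $1$ in the first round. A positive test raises the alarm. A negative test is followed by a promotion.

Each Turing machine step takes a constant number of rounds. The contents have a data track and a head track. In two rounds, $q$ can rotate either track cyclically by one cell to the right: it first remembers the last entry, and then shifts. Rotating the head track moves the head right. Rotating the data track, which includes the boundary flag, moves it left. The mark bits themselves are never changed.

A stage of size $n$ in which no cell is lost therefore performs the test correctly, unless (R1) stops it early. It has at most $g(n)$ rounds, for a fixed polynomial $g$, and at least $n(n+1)$ ordinary rounds precede its promotion. After a loss, the tape computation may behave arbitrarily for the rest of the stage, but (R1)–(R3) still apply.

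### 4.2 Basic Properties

From now on, "symbol" refers to a particular occurrence in the sequence sent by $q$. Its *copies* are the writes that $p$ issues as a result of reading it.

**Lemma 2 (Channel).** *In round $r\ge1$, process $q$ receives a subsequence of $W_{r-1}$. If all three clocks tick infinitely often and $W_0$ is finite, then either $q$ stops or there are infinitely many rounds.*

*Proof.* Symbols reach $x$ in the order in which they were sent, with omissions and repetitions. A received symbol differs in value from the previous one received, so it was sent strictly later. Inductively, once round $r$ has been opened by a symbol of $W_{r-1}$, only later symbols of $W_{r-1}W_r$ can be received. The first one from $W_r$ opens round $r+1$. So each round has finitely many receptions.

Suppose that $q$ waits forever in a receive. Then $y$ keeps the last symbol sent, and eventually $x$ keeps it too. This symbol differs from the last one received, which has the other phase or is `blank`. This is a contradiction. ∎

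The *ideal value* of a toss is the parity of the number of flush ticks between its two reads. It equals the returned value if each of these ticks finds the buffer nonempty. Call $n$ tosses, $h$ of which have ideal value $1$, *inaccurate* if $|h/n-\varphi(\rho)|>1/\ell_n$.

**Lemma 3 (Tosses).** *Given the past up to its first read, a toss has ideal value $1$ with probability $\varphi(\rho)$, and it returns $0$ with probability at least $\rho/(1+\rho)$. From any stopping time, the conditional probability that the next $n$ tosses take place and are inaccurate is at most $e_n=2\exp(-2n/\ell_n^2)$.*

*Proof.* Put $z=1/(1+\rho)$. Exactly $j$ flush ticks precede the next tick of $q$ with probability $(1-z)z^j$. The sum over odd $j$ is $z/(1+z)=\varphi(\rho)$. If $j=0$, the toss returns $0$. The last claim is Hoeffding's inequality. ∎

Note that $\sum_n e_n<\infty$, and that $W_0$ is almost surely finite. Let $A$ be the event that $q$ never stops.

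**Lemma 4.** *Termination is reachable from every reachable configuration. At every speed, almost surely on $A$, the buffer is nonempty from some time on.*

*Proof.* Continue with any schedule in which all three clocks tick infinitely often and the two reads of each new toss are adjacent. All these tosses return $0$. By Lemma 2 and (R1b), $q$ stops, and then $p$ halts. The second claim follows from (Rec), because only finitely many configurations are plain. ∎

It remains to show that $\Pr[A]=0$ for $\rho\in S$, and that $\Pr[A]>0$ for $\rho\notin S$.

### 4.3 Speeds in $S$

**Lemma 5.** *If $\rho\in S$, then $\Pr[A]=0$.*

*Proof.* We derive a contradiction on almost every run in $A$.

Let $\nu_r$ be the number of cells in $W_r$. Round $r+1$ has at most $\nu_r$ tosses. With conditional probability at least $(\rho/(1+\rho))^{\nu_r}$ they all return $0$, and then $q$ stops by (R1b). By the conditional Borel–Cantelli lemma, $\nu_r\to\infty$. Only promotions add cells. So infinitely many stages are completed, and their sizes $n_1,n_2,\dots$ tend to infinity.

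If stage $j$ loses no cell, then $n_{j+1}=n_j+1$. Otherwise it loses at least two, by (R1a), and $n_{j+1}\le n_j-1$.

No marks are created after round $0$, so every test has $k\le|W_0|$. For each $i\le|W_0|$, choose an enumerated pair $(i,I_i)$ with $\rho\in I_i$. For all large $n$, these pairs appear within $\ell_n$ steps, and
$$[\varphi(\rho)-2/\ell_n,\ \varphi(\rho)+2/\ell_n]\subseteq\varphi(I_i)\qquad\text{for all }i\le |W_0|.$$
By Lemma 4, all late tosses return their ideal values. Hence a late stage without losses raises the alarm unless the tosses of its first round are inaccurate.

Let $H_j$ be the event that the first round of stage $j$ has $n_j$ tosses and that they are inaccurate. We have shown that, for all large $j$,
$$n_{j+1}-n_j\le 2\cdot\mathbf 1_{H_j}-1 .$$
The event $H_j$ is determined by the start of stage $j+1$. Its conditional probability at the start of stage $j$ is at most $e_{n_j}$, which tends to $0$. By the strong law for bounded martingale differences, the indices $j$ at which $H_j$ occurs have density $0$. Thus $n_j\to-\infty$, a contradiction. ∎

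### 4.4 Speeds outside $S$

Fix $\rho\notin S$. Then $\rho\ge1+\delta$, so we can choose $\zeta\in(0,1/3)$ with $\theta\rho(1-3\zeta)>1$. Choose $w_0$ such that
$$\theta\rho(1-3\zeta)w-2m\ge w+1\qquad\text{for all }w\ge w_0.$$
The constants in this subsection may depend on $\rho$. They occur only in the analysis.

A bud or cell *arrives* when its first copy is flushed. Its *weight* is the number of its copies in the buffer just before that flush, or $0$ if it never arrives. An arrival at time $X$ with weight $w$ is *good* if $w\ge w_0$ and the following hold.

- **(G1)** The clock of $q$ ticks at least $11$ times in $(X,X+\zeta w]$.
- **(G2)** The flush clock ticks at most $w-1$ times in $(X,X+(1-\zeta)w]$.
- **(G3)** The clock of $p$ ticks at least $\rho(1-3\zeta)w$ times in $(X+\zeta w,X+(1-\zeta)w]$.

By Poisson tail bounds, there are $C\geq 1$ and $c>0$ such that, given the past at $X$, the arrival fails to be good with probability at most $\varepsilon(w)=Ce^{-cw}$. Put $\varepsilon^*(w)=\sum_{v\ge w}\varepsilon(v)$.

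Whether an arrival is good is known by the time of the next arrival. Indeed, the next arrival needs at least $w$ further flush ticks, so by then either the window of (G2) has ended or (G2) has failed.

**Lemma 6 (Growth).** *Suppose that $s$ has a good arrival of weight $w$ after $W_0$ has been completed, and that $s$ differs in value from the last symbol received. Then, unless $q$ stops, it receives $s$, any toss in the response returns its ideal value, and the heir of $s$ has weight at least $w+1$.*

*Proof.* Just after time $X$, the buffer begins with $w-1$ copies of $s$. By (G2), every flush tick up to time $X+(1-\zeta)w$ flushes one of them. So throughout this window $x$ holds $s$, and tosses made within the window return their ideal values.

Process $q$ needs at most five ticks to finish an earlier response, one to receive $s$, and five to respond. By (G1), $y$ holds the heir from time $X+\zeta w$ to the end of the window.

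If $p$ ticks $Z$ times in this period, it spends at most $m$ ticks finishing its current iteration, and it issues at least $\theta Z-2m$ copies of the heir. By (G3), this is at least $w+1$. None of these copies is flushed within the window. ∎

**Lemma 7.** *If $\rho\notin S$, then $\Pr[A]>0$.*

*Proof.* Fix $i_0$ such that $\rho\notin I$ for every enumerated pair $(i_0,I)$. Let $k\ge i_0$ be large.

*The start.* With positive probability, $W_0$ consists of exactly $k$ cells, and at the moment it is completed, each of them has at least $k$ copies in the buffer and none has arrived. To see this, let $p$ first issue at least $k$ copies of `blank`. After each send, let $p$ issue at least $k$ copies of the new cell. Place one flush inside each of the first $k-1$ tosses, and no flush elsewhere. We condition on this finite schedule.

*Failures.* We consider three kinds of failure.

- **(F1)** The arrival of a cell is not good.
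- **(F2)** In a stage of size $n$, the bud of the word to be read in the promotion has weight less than $n$, or its arrival is not good.
- **(F3)** In a stage of size $n$, the first round has $n$ inaccurate tosses, or some round has $n$ tosses of ideal value $0$.

We charge (F1) to the arrival concerned, (F2) to the first arrival from the word concerned, and (F3) to the arrival of the cell that causes the last toss concerned. The first failure is then known by the following arrival.

We claim that until the first failure, every cell arrives and is received, all tosses after round $0$ return their ideal values, and $q$ does not stop. This follows by induction over the arrivals, from Lemma 6 and three observations.

1. Each cell belongs to $W_0$ or is the heir of a symbol with a good arrival. So it has positive weight.
2. An arriving symbol differs in value from the last one received. Since all earlier cells have been received, the two are adjacent in the sequence sent, or are separated by a single bud. They therefore differ in phase, kind or tag. The very first arrival differs from `blank`.
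3. No case of (R1) applies. Case (a) needs a lost cell, and (b) needs (F3). For (c), all $k\ge i_0$ marks are present. So an alarm needs an interval $[h/n-1/\ell_n,h/n+1/\ell_n]$ that omits $\varphi(\rho)$, which is again (F3).

Thus, until the first failure, the stages have sizes $k,k+1,\dots$, and a run without failure lies in $A$. We now bound the probability that the first failure is of each kind.

*(F1).* Follow a cell through its successive heirs. By Lemma 6, their weights increase strictly until the first failure. A line of heirs that starts with weight at least $w$ therefore causes the first failure with probability at most $\varepsilon^*(w)$. There are $k$ initial lines, each of weight at least $k$. The stage of size $n$ starts one more, of weight at least $n$. The total is at most
$$k\varepsilon^*(k)+\sum_{n\ge k}\varepsilon^*(n).$$

*(F2).* Choose $B$ with $\varepsilon^*(B)\le1/2$. Let $b_r$ be the weight of the bud of $W_r$, with $b_0=0$. If a failure is charged to an arrival from an earlier word, set $b_r=\infty$ instead, and put $\varepsilon(\infty)=0$. The value $b_r$ is known at the first arrival from $W_r$. Suppose that round $r+1$ is ordinary. Given the past at that arrival,
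$$\Pr[b_{r+1}\ge b_r+1]\ge1-\varepsilon(b_r),\qquad \Pr[b_{r+1}\ge B]\ge\eta,\tag{2}$$
where $\eta=(\rho/(2\rho+1))^{7+(B+1)(m+1)}$.

The first bound is Lemma 6, and is trivial if $b_r=0$. For the second, let only $q$ tick until it has received the arriving symbol and sent the new bud. This takes at most seven ticks. Then let only $p$ tick, $(B+1)(m+1)$ times. This puts at least $B$ copies of the bud in the buffer.

Consider a group of $n+1$ consecutive ordinary rounds. Apply the second bound of (2) once and the first bound $n$ times. The bud reaches weight at least $n$ with conditional probability at least $\eta(1-\varepsilon^*(B))\ge\eta/2$.

The stage of size $n$ has $n$ such groups before its promotion. So the weight fails to reach $n$ with probability at most $(1-\eta/2)^n$. Once it has reached $n$, the remaining bud arrivals in this stage are all good, with increasing weights, except with probability $\varepsilon^*(n)$ or until another failure occurs. This stage therefore contributes at most $(1-\eta/2)^n+\varepsilon^*(n)$.

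*(F3).* By Lemma 3, the stage of size $n$ contributes at most $e_n+g(n)(1-\varphi(\rho))^n$.

Altogether, the conditional probability of a failure is at most
$$k\varepsilon^*(k)+\sum_{n\ge k}\Bigl(2\varepsilon^*(n)+(1-\eta/2)^n+e_n+g(n)(1-\varphi(\rho))^n\Bigr).$$
The series converges and its terms do not depend on $k$. So the bound is less than $1$ for large $k$. ∎

Lemmas 4, 5 and 7 prove Thm. 3.

## 5 Consequences for Verification

### 5.1 The Characterization

*Proof of Thm. 1.* Necessity follows from Lemma 1 and Thm. 2. By Thm. 2, the program of Fig. 1 has spectrum $(0,1)$, and any one of its processes alone has spectrum $(0,1]$. Thm. 3 realizes the remaining sets, after shrinking $\delta$ to a rational. ∎

Two processes are necessary in Thm. 3, because the spectrum of a one-process program is an interval. Indeed, the instruction sequence of a single process does not depend on the flushes. If this sequence has infinitely many RMWs, the run is plain infinitely often. Otherwise, after the last RMW, adding flush ticks can only shorten the buffers. Up to a change of time scale, lowering $\rho$ amounts to adding flush ticks.

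### 5.2 The Decidability Threshold

**Corollary 1.** *Fix a rational $\rho>0$ and either TSO or PSO. Consider the problems of deciding whether a given program is fair at $\rho$, and whether it terminates almost surely at $\rho$. Both are decidable if $\rho\le1$. Both are $\Pi^0_2$-complete if $\rho>1$, already for two processes and two locations.*

*Proof.* Let $\rho\le1$, and compute the flood number. Thm. 2 decides fairness. If $f\ge1$, the program runs forever with positive probability. If $f=0$, it is fair. By (Rec), it then terminates almost surely if and only if termination is reachable from every reachable plain configuration. As in [1], this takes finitely many reachability queries.

Let $\rho>1$. Both problems are in $\Pi^0_2$ by Lemma 1. For hardness, take a Turing machine $T$. For every $i$, enumerate $(i,(0,\rho))$. If $T$ halts on input $i$, also enumerate $(i,(0,j))$ for all $j\geq 1$. The resulting set is $(0,\infty)$ if $T$ halts on all inputs, and $(0,\rho)$ otherwise. Thm. 3, with $\delta=\rho-1$, thus reduces the $\Pi^0_2$-complete totality problem to both problems. ∎

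### 5.3 Bounded Buffers

One reason given in [1] for assuming fairness is that physical buffers are finite. Suppose that the buffer has capacity $N\ge1$, and that writes block when it is full. The program of Thm. 3 then terminates almost surely at every speed. The chain is finite, and the schedule in Lemma 4 can first drain the buffer and then flush each write at once.

The spectrum remains visible in the running time, because the bounded and unbounded machines agree for the first $N$ ticks. If $\rho\in S$, then for each confidence level below $1$, a single deadline works for all capacities. If $\rho\notin S$, the program outlasts $N$ ticks with probability at least $\Pr[A]>0$, for every $N$.

## 6 Related Work

### 6.1 Fairness

Plain configurations and probabilistic memory fairness, as used here, come from [1], which builds on finite attractors and decisive Markov chains [4]. Probabilistic TSO [2] flushes a random batch of writes after each instruction. Its analysis relies on a bias of large configurations towards shrinking, and a general drift criterion for attractors is given in [7]. These are sufficient conditions, and they do not describe what happens when writes can outpace flushes. Lahav et al. [15] require, roughly, that each write is eventually propagated. On the constant-rate machine, every write is almost surely flushed at every speed.

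### 6.2 Techniques

Simulating a lossy channel by two processes that echo each other's writes is due to Atig et al. [6]. The closest precedent for Cor. 1 concerns probabilistic lossy channel systems. Baier and Engels [8] prove decidability when losses are sufficiently likely. Abdulla, Baier, Iyer and Jonsson [3] prove undecidability in a model with losses at send time, by simulating a perfect channel with high confidence. The idea of overcoming losses by repetition is theirs. Using a supply of space that errors can only reduce goes back to Mayr [16]. An accounting in which success gains one unit and cheating loses two also appears in [12].

Undecidability is known for decisiveness of probabilistic counter machines [12] and for stability of certain deterministic queueing networks [13]. Stability regions of queueing networks can be non-monotone [11]. Almost-sure termination is $\Pi^0_2$-complete for Turing-complete probabilistic programs [14], whereas our programs have decidable reachability. The statistical test follows the tradition of tests of power one [17] and of testing membership of a parameter in a complicated set [9, 10].

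What we add is an exact description of the possible parameter sets, realized by a finite-state program that samples the parameter from its own store buffer. We are not aware of an earlier such description for weak memory or for channel systems.

## 7 Future Work and Perspective

### 7.1 Future Work

Our construction relies on behavior that is not sequentially consistent. It would be interesting to determine the spectra of programs all of whose executions are sequentially consistent, since buffers still affect the timing of their fences. One may also ask for the speeds at which the expected time between plain configurations is finite, or allow each process its own rate.

### 7.2 Perspective

Under probabilistic memory fairness, the numerical probabilities are irrelevant to almost-sure termination. For constant-rate store buffers, that assumption holds for every program when flushes are faster than instructions, and it can be checked when the two rates are equal. When instructions are faster, by however little, checking it is as hard as almost-sure termination of general probabilistic programs. In that regime, a general-purpose verifier has to obtain fairness from the flush policy, as in [2], or from a separate argument about the program.
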